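# Sharp condition number estimates for PCG methods applied to a system of nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quasi-Newton iteration for the five-point discretization $Ax+g(x)=0$ of a uniformly elliptic problem produces linear systems with matrices $B=A+\phi$. For symmetric $\phi$ satisfying the smallness condition of Chen and Yamamoto, we replace their bound for $\kappa(A^{-1}B)$ by the best possible one. An explicit shift of $A$ satisfies a still smaller bound, which for constant coefficients no fixed preconditioner can improve. We then determine the condition number of point and block SSOR within a factor 2, for every symmetric positive definite M-matrix and every relaxation parameter. For general positive definite matrices the factor is logarithmic in the number of blocks, and this is unavoidable. For the matrices $B$ we deduce the exact order of the SSOR condition number, with no smoothness assumption on the coefficients.

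*Keywords:* Newton-like method, PCG method, SSOR, M-matrix, condition number.

## 1. Introduction

Chen and Yamamoto [6] studied the Newton-like method

$$B(x_k)(x_{k+1}-x_k)=-F(x_k),\qquad B(x_k)=A+\phi(x_k),\quad k\geqslant0, \tag{1.1}$$

for the equation $F(x)=Ax+g(x)=0$ in $\mathbb R^n$, where $\phi(x_k)$ is a secant approximation to the possibly nondifferentiable term $g$. Each linear system is solved by the preconditioned conjugate gradient (PCG) method, with one preconditioner $M$ for all $k$.

The matrix $A$ discretizes $-(pu_x)_x-(qu_y)_y$ on $\Omega=(0,1)^2$ with Dirichlet conditions. Let $m\geqslant2$, $h=1/(m+1)$ and $n=m^2$. Order the components of $v=(v_{ij})_{i,j=1}^m$ lexicographically, with $i$ running fastest, and put $v_{ij}=0$ on the boundary. Then $A$ is the symmetric matrix with

$$(Av,v)=\sum p_{i+1/2,j}(v_{i+1,j}-v_{ij})^2+\sum q_{i,j+1/2}(v_{i,j+1}-v_{ij})^2, \tag{1.2}$$

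where the sums run over the mesh edges. We assume only that

$$0<p_*\leqslant p_{i+1/2,j}\leqslant p^*,\qquad 0<q_*\leqslant q_{i,j+1/2}\leqslant q^*.$$

Write $A=D+L+L^t=T+L_c+L_c^t$, where $D$ is the diagonal of $A$, $T$ is its block diagonal for the partition into horizontal lines, and $L$, $L_c$ are strictly lower triangular. For $0<\omega<2$ the SSOR and block SSOR preconditioners are

$$S_\omega=\frac{(D+\omega L)D^{-1}(D+\omega L^t)}{\omega(2-\omega)},\qquad C_\omega=\frac{(T+\omega L_c)T^{-1}(T+\omega L_c^t)}{\omega(2-\omega)}.$$

Eigenvalues are numbered increasingly, $\kappa=\lambda_n/\lambda_1$, and $\|\cdot\|$ is the Euclidean or spectral norm. Dropping the argument $x_k$, we assume that, for a constant $\alpha>0$,

$$\phi=\phi^t,\qquad \|\phi\|\leqslant a:=\alpha h^2<\ell_1:=4(p_*+q_*)\sin^2\tfrac12\pi h. \tag{1.3}$$

In [6] the bound is imposed on $\|\phi\|_\infty$, which is a stronger condition for symmetric $\phi$. Symmetry is needed for PCG and is implicit in the proofs there.

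The main theorem of that paper [6, Theorem 3] states that $\kappa(B)$ grows at least like $h^{-2}$, whereas

$$\kappa(A^{-1}B)\leqslant\frac{\ell_1+a}{\ell_1-a}. \tag{1.4}$$

Its corollary carries the lower bound over to $M=D$ and $M=T$, and to $S_\omega$ and $C_\omega$ for $\omega$ below certain thresholds. For the Laplacian these thresholds are at most $\frac43+o(1)$, so the important range $\omega\to2$ is excluded. For that range the classical theory [3,10,14] supplies upper bounds.

We sharpen both the upper and the lower estimates.

1. We find the best possible form of (1.4). We also construct a shift $A-\sigma I$ for which the growth $(\ell_1-a)^{-1}$ in (1.4) is reduced to $(\ell_1-a)^{-1/2}$. For constant coefficients its worst case over (1.3) is exactly minimal among all fixed preconditioners (Theorem 2).
2. For every symmetric positive definite M-matrix, every block partition and every $\omega$, we determine the SSOR condition number within the best possible factor 2 (Theorem 3). In particular, the classical bound at its optimal parameter is within a factor 2 of the true optimum for each individual matrix. Theorem 4 treats general positive definite matrices.
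3. Under (1.3) we obtain the exact order of $\kappa(S_\omega^{-1}B)$ and $\kappa(C_\omega^{-1}B)$ for all $\omega$. For continuous coefficients, discretized by averaging over cell sides, we give a necessary and sufficient condition for the order $h^{-1}$ to be attainable (Corollary 5).

Section 4 contains examples.

## 2. Construction of preconditioners

Let $\Gamma$ be the matrix (1.2) with the constant coefficients $p_*$, $q_*$. Its eigenvectors and eigenvalues are

$$v^{(k,l)}_{ij}=\sin(k\pi ih)\sin(l\pi jh),\qquad 4p_*\sin^2\tfrac12k\pi h+4q_*\sin^2\tfrac12l\pi h,\qquad 1\leqslant k,l\leqslant m.$$

The two smallest eigenvalues are $\ell_1$ and

$$\ell_2=4\max(p_*,q_*)\sin^2\tfrac12\pi h+4\min(p_*,q_*)\sin^2\pi h .$$

Since $A-\Gamma$ is positive semidefinite, $\lambda_i(A)\geqslant\ell_i$ for $i=1,2$. Our first preconditioner is $A-\sigma I$, where

$$c_i=\sqrt{\frac{\ell_i+a}{\ell_i-a}},\qquad \kappa_0=c_1c_2,\qquad \sigma=a\,\frac{\kappa_0-1}{\kappa_0+1}. \tag{2.1}$$

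It is positive definite because $0<\sigma<a<\ell_1$.

We next bring SSOR into a convenient form. In the rest of this section, and in Theorems 3 and 4, $A$ is an arbitrary symmetric positive definite matrix of order $n$, partitioned symmetrically into $N\times N$ blocks. Write $A=P+Q+Q^t$, with $P$ block diagonal and $Q$ strictly block lower triangular, and let

$$M_\omega=\frac{(P+\omega Q)P^{-1}(P+\omega Q^t)}{\omega(2-\omega)}.$$

This includes $S_\omega$ and $C_\omega$. Put

$$E=-P^{-1/2}QP^{-1/2},\qquad R=\tfrac12I-E,\qquad \hat A=P^{-1/2}AP^{-1/2}=R+R^t,\qquad \tau=\frac1\omega-\frac12 .$$

Then

$$2\tau P^{-1/2}M_\omega P^{-1/2}=(R+\tau I)(R^t+\tau I)=(R-\tau I)(R^t-\tau I)+2\tau\hat A .$$

Hence the extreme eigenvalues of $M_\omega^{-1}A$ are the extreme values of

$$\frac{2\tau(\hat Av,v)}{\tau^2\|v\|^2+\tau(\hat Av,v)+\|R^tv\|^2}, \tag{2.2}$$

and

$$M_\omega^{-1}A\ \text{ is similar to }\ I-VV^t,\qquad V=(R+\tau I)^{-1}(R-\tau I). \tag{2.3}$$

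Our estimates involve four numbers that do not depend on $\omega$:

$$\mu=\frac1{\lambda_1(\hat A)},\qquad \nu=\max_{v\ne0}\frac{\|R^tv\|^2}{(\hat Av,v)},\qquad \varepsilon=\frac1{\|R^{-1}\|},\qquad \beta=\tfrac12\lambda_n(\hat A).$$

We also put $\tau^*=\sqrt{\nu/\mu}$, $\omega^*=1/(\tau^*+\frac12)$ and

$$\theta(t)=\frac{4\tau t}{(\tau+t)^2},\qquad t>0.$$

The function $\theta$ increases up to $\theta(\tau)=1$ and then decreases.

A unit vector $v$ supported in the first block satisfies $R^tv=\frac12v$ and $(\hat Av,v)=1$. Therefore

$$\mu\geqslant1,\qquad \nu\geqslant\tfrac14,\qquad \varepsilon\leqslant\tfrac12\leqslant\beta,\qquad \lambda_n(M_\omega^{-1}A)\geqslant\theta(\tfrac12)=\omega(2-\omega). \tag{2.4}$$

From $\varepsilon\|v\|\leqslant\|R^tv\|\leqslant\|R\|\,\|v\|$ we also get

$$\varepsilon\leqslant\tau^*\leqslant\|R\|,\qquad \beta\leqslant\|R\|. \tag{2.5}$$

The lower bound for $\lambda_n$ in (2.4) is too weak when $\omega$ is close to 2. The next theorem gives the bound we need. Inequalities between matrices or vectors are understood entrywise.

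**Theorem 1.** *Let $A$ be a symmetric positive definite M-matrix. Then*

(i) *$\beta<1$ and $\tau^*\leqslant\frac12$;*

(ii) *for $1<\omega<2$,*

$$\lambda_n(M_\omega^{-1}A)\geqslant\frac{2\tau}{\tau+\sqrt{\tau^2+\varepsilon^2}}. \tag{2.6}$$

**Proof.** We have $P=\lambda_n(P)(I-Z)$ with $Z\geqslant0$ and $\|Z\|<1$. The binomial series gives $P^{-1/2}\geqslant0$, so $E\geqslant0$.

(i) By the Perron–Frobenius theorem, the spectral radius of $E+E^t=I-\hat A$ is its largest eigenvalue $\varrho=1-1/\mu$. Thus $2\beta\leqslant1+\varrho<2$.

It remains to prove $4\nu\leqslant\mu$. The matrix $E$ splits into a direct sum along the irreducible components of $E+E^t$, and $\mu$, $\nu$ are the maxima of their values on the components. If $E=0$, then $4\nu=\mu=1$. We may therefore assume that $(E+E^t)z=\varrho z$ with $z>0$ and $\varrho>0$.

Put $w_{ij}=E_{ji}z_iz_j/\varrho\geqslant0$, so that $\sum_j(w_{ij}+w_{ji})=z_i^2$. For $v_i=z_i\xi_i$ we have

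$$2z_i(R^tv)_i=\sum_jw_{ij}(\xi_i-2\varrho\xi_j)+\sum_jw_{ji}\xi_i .$$

The Cauchy–Schwarz inequality and summation over $i$ give

$$4\|R^tv\|^2\leqslant\sum_{i,j}w_{ij}\big[(\xi_i-2\varrho\xi_j)^2+\xi_j^2\big].$$

On the other hand, $(\hat Av,v)=\sum_{i,j}w_{ij}(\xi_i^2+\xi_j^2-2\varrho\xi_i\xi_j)$. The identity

$$\xi^2+\eta^2-2\varrho\xi\eta-(1-\varrho)\big[(\xi-2\varrho\eta)^2+\eta^2\big]=\varrho\big(\xi+(1-2\varrho)\eta\big)^2$$

now shows that $4(1-\varrho)\|R^tv\|^2\leqslant(\hat Av,v)$, that is, $4\nu\leqslant\mu$.

(ii) We first show that every square matrix $Y\geqslant0$ satisfies

$$\|Y\|\leqslant\gamma-\gamma^{-1},\qquad\text{where }\gamma=\|I+Y\|. \tag{2.7}$$

By continuity we may assume $Y>0$. Then there are positive singular vectors $u$, $v$ with $(I+Y)v=\gamma u$ and $(I+Y^t)u=\gamma v$. In particular $v\leqslant\gamma u$ and $u\leqslant\gamma v$, so that

$$Yv=\gamma u-v\leqslant(\gamma-\gamma^{-1})u,\qquad Y^tu=\gamma v-u\leqslant(\gamma-\gamma^{-1})v .$$

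Thus $Y^tYv\leqslant(\gamma-\gamma^{-1})^2v$ with $v>0$. This bounds the spectral radius of $Y^tY$ and proves (2.7).

Since $\tau<\frac12$ and $E$ is nilpotent, $V^{-1}=I+Y$ with

$$Y=2\tau(R-\tau I)^{-1}=2\tau\sum_{k\geqslant0}(\tfrac12-\tau)^{-k-1}E^k\geqslant2\tau R^{-1}\geqslant0 .$$

Hence $\|Y\|\geqslant2\tau/\varepsilon$. With $r=\sqrt{\tau^2+\varepsilon^2}$, inequality (2.7) gives $\|V^{-1}\|\geqslant(\tau+r)/\varepsilon$. By (2.3),

$$\lambda_n(M_\omega^{-1}A)=1-\|V^{-1}\|^{-2}\geqslant1-\frac{\varepsilon^2}{(\tau+r)^2}=\frac{2\tau}{\tau+r}.\qquad\square$$

## 3. Estimates of spectral condition number and number of operations

For symmetric positive definite $X$, $Y$, $Z$, comparison of Rayleigh quotients gives

$$\kappa(X^{-1}Y)=\kappa(Y^{-1}X),\qquad \kappa(X^{-1}Z)\leqslant\kappa(X^{-1}Y)\,\kappa(Y^{-1}Z). \tag{3.1}$$

We begin with the preconditioners $A$ and $A-\sigma I$.

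**Theorem 2.** *Let $A$ be given by (1.2) and let $\phi$ satisfy (1.3). Then*

$$\kappa(A^{-1}B)\leqslant\kappa_1:=\frac{1+a/\ell_2}{1-a/\ell_1}, \tag{3.2}$$

$$\kappa\big((A-\sigma I)^{-1}B\big)\leqslant\kappa_0=\sqrt{\frac{(\ell_1+a)(\ell_2+a)}{(\ell_1-a)(\ell_2-a)}}, \tag{3.3}$$

*and $\kappa_0<\kappa_1<(\ell_1+a)/(\ell_1-a)$.*

*If $A=\Gamma$, then equality holds in (3.2) for a symmetric $\phi$ with $\|\phi\|_\infty=a$. Moreover, in this case every symmetric positive definite $M$ satisfies $\kappa(M^{-1}B)\geqslant\kappa_0$ for some such $\phi$.*

**Proof.** Let $M=A-bI$ with $b\in\{0,\sigma\}$, and put $f_\pm(\lambda)=(\lambda\pm a)/(\lambda-b)$. On $(a,\infty)$ both functions are positive, $f_+$ decreases and $f_-$ increases. The quadratic form of $X=M^{-1/2}BM^{-1/2}$ lies between those of $f_-(A)$ and $f_+(A)$.

Let $u$, $v$ be orthonormal eigenvectors of $X$ for $\lambda_n(X)$ and $\lambda_1(X)$, and let $z$ be a unit eigenvector of $A$ for $\lambda_1(A)$. Put $t=(u,z)^2$. Then $(v,z)^2\leqslant1-t$. As $\lambda_1(A)\geqslant\ell_1$ and all other eigenvalues of $A$ are at least $\ell_2$,

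$$\kappa(X)\leqslant\frac{tf_+(\ell_1)+(1-t)f_+(\ell_2)}{tf_-(\ell_2)+(1-t)f_-(\ell_1)}\leqslant\max\left\{\frac{f_+(\ell_1)}{f_-(\ell_2)},\ \frac{f_+(\ell_2)}{f_-(\ell_1)}\right\}.$$

The product of the last two quotients is $\kappa_0^2$.

For $b=0$ the function $f_+f_-=1-a^2/\lambda^2$ is strictly increasing, so the second quotient is strictly the larger. This gives (3.2) and $\kappa_0<\kappa_1$. The remaining strict inequality follows from $\ell_2>\ell_1$.

For $b=\sigma$, (2.1) gives

$$(\kappa_0+1)(\ell_i-\sigma)=\kappa_0(\ell_i-a)+(\ell_i+a)=(\ell_i-a)\,c_i(c_1+c_2).$$

Hence $f_\pm(\ell_i)=c_i^{\pm1}(\kappa_0+1)/(c_1+c_2)$, and both quotients equal $\kappa_0$. This proves (3.3).

Now let $A=\Gamma$ and $B_\pm=\Gamma\pm aJ$, where $(Jv)_{ij}=v_{m+1-i,m+1-j}$. The matrix $J$ is a symmetric permutation matrix, and $Jv^{(k,l)}=(-1)^{k+l}v^{(k,l)}$. So $\Gamma^{-1}B_-$ has the eigenvalues $1-a/\ell_1$ and $1+a/\ell_2$, which gives equality in (3.2). Similarly, $B_-^{-1}B_+$ has the eigenvalues $c_1^2$ and $c_2^{-2}$. By (3.1), any $M$ satisfies

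$$\kappa(M^{-1}B_-)\,\kappa(M^{-1}B_+)\geqslant\kappa(B_-^{-1}B_+)\geqslant\kappa_0^2,$$

so one of the two factors is at least $\kappa_0$. $\square$

We turn to SSOR. Let $s$ be the point of the interval $[\varepsilon,\beta]$ nearest to $\tau$, and put

$$G(\omega)=\frac{\mu\tau^2+\tau+\nu}{2\tau},\qquad K(\omega)=\theta(s)G(\omega)=\frac{2s(\mu\tau^2+\tau+\nu)}{(\tau+s)^2}.$$

**Theorem 3.** *Let $A$ be a symmetric positive definite M-matrix with any block partition. Then*

$$\tfrac12K(\omega)\leqslant\kappa(M_\omega^{-1}A)\leqslant K(\omega),\qquad0<\omega<2, \tag{3.4}$$

*and*

$$\tfrac12\big(\tfrac12+\sqrt{\mu\nu}\big)\leqslant\inf_{0<\omega<2}\kappa(M_\omega^{-1}A)\leqslant\kappa(M_{\omega^*}^{-1}A)\leqslant\tfrac12+\sqrt{\mu\nu}. \tag{3.5}$$

*In both estimates the factors $\frac12$ on the left and $1$ on the right are best possible.*

**Proof.** Write $\lambda_1$, $\lambda_n$ and $\kappa$ for the extreme eigenvalues and the condition number of $M_\omega^{-1}A$, and let $r=\sqrt{\tau^2+\varepsilon^2}$. By (2.2),

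$$\frac{2\tau}{\lambda_1}=\tau+\max_{v\neq0}\frac{\tau^2\|v\|^2+\|R^tv\|^2}{(\hat Av,v)}. \tag{3.6}$$

The maximum lies between $\max\{\mu r^2,\nu\}$ and $\mu\tau^2+\nu$. It follows that

$$1\leqslant G(\omega)\lambda_1\leqslant1+\min\left\{\frac{\tau^2}{r^2},\ \frac{(\tau^*)^2}{\tau^2}\right\}\leqslant2. \tag{3.7}$$

For a unit vector $v$, put $b=(Rv,v)=\frac12(\hat Av,v)$ and $t=\max\{b,\varepsilon\}$. Then $t\in[\varepsilon,\beta]$ and $\|R^tv\|\geqslant t$. So the quotient (2.2) is at most

$$\frac{4\tau b}{\tau^2+2\tau b+t^2}\leqslant\theta(t)\leqslant\theta(s).$$

Thus $\lambda_n\leqslant\theta(s)$, and $\kappa\leqslant K(\omega)$. So far the signs of the entries of $A$ have not been used.

For the lower bound we show that

$$\frac{K(\omega)}{\kappa}=G(\omega)\lambda_1\cdot\frac{\theta(s)}{\lambda_n}\leqslant2 .$$

(a) Let $\tau<\frac12$ and $\tau\leqslant\varepsilon$. Then $s=\varepsilon$. With $t=\tau/\varepsilon\leqslant1$, (3.7) and (2.6) give

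$$\frac K\kappa\leqslant\Big(1+\frac{t^2}{1+t^2}\Big)\frac{2(t+\sqrt{1+t^2})}{(1+t)^2}\leqslant\frac{2(1+\frac12t)(1+\sqrt2\,t)}{(1+t)^2}\leqslant2 .$$

(b) Let $\varepsilon\leqslant\tau<\frac12$. Then $s=\tau$. With $t=\tau/r\in[1/\sqrt2,1]$, the same two estimates give

$$\frac K\kappa\leqslant\frac{(1+t^2)(1+t)}{2t}=2-\frac{(1-t)(t^2+2t-1)}{2t}\leqslant2 .$$

(c) Let $\frac12\leqslant\tau\leqslant1$. We use $\tau^*\leqslant\frac12$ in (3.7), and $\lambda_n\geqslant\theta(\frac12)$. With $t=2\tau$ we obtain

$$\frac K\kappa\leqslant\frac{(1+t^{-2})(1+t)^2}{4t}.$$

The right-hand side is convex in $t$. It equals $2$ at $t=1$ and $\frac{45}{32}$ at $t=2$.

(d) Let $\tau\geqslant1$. Then $s=\beta<1$, so $\theta(s)\leqslant\theta(1)$. As in (c),

$$\frac K\kappa\leqslant\Big(1+\frac1{4\tau^2}\Big)\frac{2(\tau+\frac12)^2}{(\tau+1)^2}\leqslant2\,\frac{(\tau+\frac12)^2+\frac9{16}}{(\tau+1)^2}\leqslant2 .$$

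This proves (3.4).

Next, direct calculation and $\mu\nu\geqslant\frac14$ show that, for every $\omega$,

$$\theta(\tau^*)G(\omega)=\tfrac12+\sqrt{\mu\nu}+\big(\sqrt{\mu\nu}-\tfrac12\big)\Big(\frac{\tau-\tau^*}{\tau+\tau^*}\Big)^2\geqslant\tfrac12+\sqrt{\mu\nu}=G(\omega^*). \tag{3.8}$$

By (2.4), (2.5) and Theorem 1(i), $\tau^*\in[\varepsilon,\beta]$. Hence $\theta(s)\geqslant\theta(\tau^*)$, and $K(\omega)\geqslant G(\omega^*)=K(\omega^*)$. So (3.5) follows from (3.4).

The upper bounds are attained when $A=P$. For the lower bounds, take blocks of order one and $A=A_1\oplus A_2$, where

$$A_1=\operatorname{tridiag}(-\tfrac12,1,-\tfrac12)\ \text{ has order }k,\qquad A_2=\begin{pmatrix}1&-\varrho\\-\varrho&1\end{pmatrix},\quad \tfrac34\leqslant\varrho<1 .$$

Let $\mu_i$, $\nu_i$ belong to $A_i$. For $A_1$, with $v_0=v_{k+1}=0$, we have $(R^tv)_i=\frac12(v_i-v_{i+1})$ and $(A_1v,v)=\frac12\sum_{i=0}^k(v_i-v_{i+1})^2$. So $\nu_1\leqslant\frac12$, while $\mu_1\to\infty$ as $k\to\infty$. For $A_2$ the vector $(1,1)^t$ gives $\nu_2\geqslant1/(8(1-\varrho))\geqslant\frac12$.

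Fix $\varrho$ and let $k\to\infty$. Then $\nu=\nu_2$, eventually $\mu=\mu_1$, and $\tau^*\to0$. Applying (3.6) to each summand, and using $\lambda_n\leqslant1$, we get

$$\frac{\kappa(M_{\omega^*}^{-1}A)}{K(\omega^*)}\leqslant\frac{\tau^*+\nu+\max\{\frac12,\ \mu_2(\tau^*)^2\}}{\tau^*+2\nu}\longrightarrow\frac12+\frac1{4\nu_2}.$$

The limit tends to $\frac12$ as $\varrho\to1$. $\square$

Without the sign condition, exactly one logarithm is lost.

**Theorem 4.** *Let $A$ be any symmetric positive definite matrix with $N$ diagonal blocks, and let $l=\lceil\log_2N\rceil$. Then (3.4) and (3.5) hold with the leading factor $\frac12$ replaced by $1/(4l+6)$. In neither estimate can the order $1/\log N$ of this factor be improved.*

**Proof.** The upper bounds and (3.7), (3.8) did not use the sign condition. We show that

$$\lambda_n:=\lambda_n(M_\omega^{-1}A)\geqslant\frac{\theta(t)}{2l+3}\qquad\text{for all }t\in[\varepsilon,\|R\|]. \tag{3.9}$$

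By (2.5) we may then take $t=s$ and $t=\tau^*$, and the two lower bounds follow from (3.7) and (3.8).

We may assume $\lambda_n<1$. By (2.3), the singular values of $V$ lie in $[\sqrt{1-\lambda_n},1]$. The singular value decomposition therefore gives

$$\|V-V^{-t}\|\leqslant\frac{\lambda_n}{\sqrt{1-\lambda_n}}\leqslant\eta:=\frac{\lambda_n}{1-\lambda_n}.$$

The matrix $V$ is block lower triangular, with diagonal blocks $(\omega-1)I$. So $V-(\omega-1)I$ is the strictly block lower triangular part of $V-V^{-t}$.

Taking this part of a matrix increases the norm by a factor of at most $l$. Indeed, split the block indices into two halves, bound the lower left corner by the norm of the whole matrix, and use induction on the direct sum of the two diagonal parts. Thus $\|V-(\omega-1)I\|\leqslant l\eta$. By (2.4) we also have $1-|\omega-1|\leqslant\omega(2-\omega)\leqslant\eta$. Hence one of $\|I-V\|$ and $\|I+V\|$ is at most $(l+1)\eta$.

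On the other hand,

$$\|I-V\|=2\tau\|(R+\tau I)^{-1}\|\geqslant\frac{2\tau}{\tau+\varepsilon}\geqslant\frac{2\tau}{\tau+t},$$

$$\|I+V\|=2\|(I+\tau R^{-1})^{-1}\|\geqslant\frac{2\|R\|}{\tau+\|R\|}\geqslant\frac{2t}{\tau+t}.$$

Both right-hand sides are at least $\frac12\theta(t)$. So $\eta\geqslant\theta(t)/(2l+2)$, and (3.9) follows from $\lambda_n=\eta/(1+\eta)$ and $\theta(t)\leqslant1$.

For the last assertion, let $H$ be the skew-symmetric matrix of order $k$ with off-diagonal entries $1/(i-j)$. Hilbert's inequality states that $\|H\|\leqslant\pi$. The matrix

$$Z=H\otimes\begin{pmatrix}0&1\\-1&0\end{pmatrix}$$

is symmetric, has zero diagonal, and satisfies $\|Z\|\leqslant\pi$. Its strictly lower triangular part $Z_0$ has the same norm as that of $H$. Testing the latter with the vector of ones gives $\|Z_0\|\geqslant\log k-1$.

Take $N=n=2k$, $R=(2I+Z_0)^{-1}$ and

$$A=R+R^t=R(4I+Z)R^t .$$

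This matrix is positive definite with unit diagonal, and

$$\lim_{\omega\to2}\kappa(M_\omega^{-1}A)=\kappa(4I+Z)<9 .$$

However, $1/\varepsilon\geqslant\log k-3$ and $\lambda_1(A)\leqslant8\varepsilon^2$. Hence $\sqrt{\mu\nu}\geqslant1/(6\varepsilon)$ and $\lim_{\omega\to2}K(\omega)=2\nu/\varepsilon\geqslant1/(2\varepsilon)$. Both grow at least like $\log N$. $\square$

We return to the matrix (1.2). Let $|v|_1^2$ be the right-hand side of (1.2) with all coefficients equal to 1. Define

$$d_{ij}=\begin{cases}p_{i+1/2,j}-p_{i-1/2,j}+q_{i,j+1/2}-q_{i,j-1/2},&\text{if }M_\omega=S_\omega,\\ q_{i,j+1/2}-q_{i,j-1/2},&\text{if }M_\omega=C_\omega,\end{cases}$$

and

$$\chi=1+\max_{v\ne0}\frac{\sum d_{ij}^2v_{ij}^2}{|v|_1^2}.$$

The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds whose constants depend only on $p_*$, $p^*$, $q_*$, $q^*$ and $\alpha$.

**Corollary 5.** *Assume (1.2) and (1.3), and let $M_\omega=S_\omega$ or $C_\omega$.*

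(i) *We have $h\lesssim\varepsilon\lesssim h\sqrt\chi$ and, uniformly for $0<\omega<2$,*

$$\kappa(M_\omega^{-1}B)\asymp\frac{(2-\omega)^2h^{-2}+\chi}{2-\omega+\varepsilon}\gtrsim(2-\omega)h^{-2}+h^{-1}. \tag{3.10}$$

(ii) *The best attainable order is*

$$\inf_{0<\omega<2}\kappa(M_\omega^{-1}B)\asymp\kappa(M_{\omega^*}^{-1}B)\asymp h^{-1}\sqrt\chi . \tag{3.11}$$

(iii) *Let $p$, $q$ be continuous on $\overline\Omega$, and let $\Omega_{ij}$ be the square of side $h$ centred at $(ih,jh)$. Suppose that $p_{i\pm1/2,j}$ and $q_{i,j\pm1/2}$ are the means of $p$ and $q$ over the corresponding sides of $\Omega_{ij}$. Define the distribution $f=p_x+q_y$ for $S_\omega$, and $f=q_y$ for $C_\omega$. Then $\inf_\omega\kappa(M_\omega^{-1}B)=\mathrm O(h^{-1})$ as $h\to0$ if and only if $f\in L^2_{\rm loc}(\Omega)$ and, for some constant $c$,*

$$\int_\Omega f^2u^2\leqslant c\int_\Omega|\nabla u|^2\qquad\text{for all }u\in C_0^\infty(\Omega). \tag{3.12}$$

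**Proof.** The ratio $a/\ell_1$ decreases as $m$ increases, so it is largest for the first $m$ at which (1.3) holds. Hence $\kappa_1\lesssim1$. By (3.1) and Theorem 2, it suffices to treat $B=A$.

The eigenvalues of $P=D$ and of $P=T$ lie in $[2q_*,4(p^*+q^*)]$, and $(Av,v)\asymp|v|_1^2$. With $U=\frac12P+Q^t$ we therefore have

$$\mu\asymp h^{-2},\qquad \nu\asymp\max_{v\neq0}\frac{\|Uv\|^2}{|v|_1^2},\qquad \varepsilon\asymp\min_{v\ne0}\frac{\|Uv\|}{\|v\|}. \tag{3.13}$$

For $S_\omega$,

$$(Uv)_{ij}+\tfrac12d_{ij}v_{ij}=p_{i+1/2,j}(v_{ij}-v_{i+1,j})+q_{i,j+1/2}(v_{ij}-v_{i,j+1}). \tag{3.14}$$

For $C_\omega$ the same identity holds with the first term on the right replaced by

$$\tfrac12p_{i+1/2,j}(v_{ij}-v_{i+1,j})+\tfrac12p_{i-1/2,j}(v_{ij}-v_{i-1,j}).$$

In both cases the right-hand side has norm $\lesssim|v|_1$. Since $\nu\geqslant\frac14$, it follows that $\nu\asymp\chi$. Now (ii) follows from (3.5), and $\varepsilon\leqslant\tau^*\lesssim h\sqrt\chi$.

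To bound $\varepsilon$ from below, group the unknowns by the value of $i+j$ for $S_\omega$, and by the value of $j$ for $C_\omega$. There are fewer than $2m$ groups. With respect to them, $R^{-1}$ is block lower triangular with diagonal blocks $2I$. The matrix $R^{-1}+R^{-t}=R^{-1}\hat AR^{-t}$ is positive definite with diagonal blocks $4I$, so every block of $R^{-1}$ has norm at most 4. Hence $\|R^{-1}\|\leqslant8m$ and $\varepsilon\geqslant\frac18h$.

For $\omega\geqslant1$ we have $\tau\asymp2-\omega$, $\tau\leqslant2\nu$ and $s=\max\{\tau,\varepsilon\}$. Thus $K(\omega)$ has the order of the fraction in (3.10). For $\omega\leqslant1$ both have order $h^{-2}$, because $\frac12\leqslant s<1$ and $\nu\leqslant\frac14\mu$. So the first relation in (3.10) follows from (3.4). Since $\chi\gtrsim\varepsilon^2h^{-2}$, the fraction is $\gtrsim(2-\omega+\varepsilon)h^{-2}$. This completes (i).

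For (iii) we must show that (3.12) is equivalent to $\chi=\mathrm O(1)$. Suppose that (3.12) holds. By Fatou's lemma it extends to $u\in H^1_0(\Omega)$. The divergence theorem, applied after mollification, gives $hd_{ij}=\int_{\Omega_{ij}}f$, so $d_{ij}^2\leqslant\int_{\Omega_{ij}}f^2$. The piecewise bilinear interpolant $u$ of the values $|v_{ij}|$ satisfies $u\geqslant\frac14|v_{ij}|$ on $\Omega_{ij}$, and $\int|\nabla u|^2\leqslant|v|_1^2$. Hence $\chi\leqslant1+16c$.

Conversely, let $\chi\leqslant c$ for small $h$. For $u\in C_0^\infty(\Omega)$ put $v_{ij}=u(ih,jh)$. Let $f_h$ and $u_h$ be the step functions equal to $d_{ij}/h$ and $v_{ij}$ on $\Omega_{ij}$, and to zero elsewhere. Then

$$\int f_h^2u_h^2=\sum d_{ij}^2v_{ij}^2\leqslant c\,|v|_1^2\longrightarrow c\int|\nabla u|^2. \tag{3.15}$$

Taking $u=1$ near a given compact set shows that $f_h$ is bounded in $L^2_{\rm loc}(\Omega)$. Summation by parts gives $\int f_hu_h\to-\int(pu_x+qu_y)$ for $S_\omega$, and $\int f_hu_h\to-\int qu_y$ for $C_\omega$. Also $u_h\to u$ uniformly, with supports in a fixed compact set. Hence $f\in L^2_{\rm loc}(\Omega)$, and $f_hu_h\to fu$ weakly in $L^2(\Omega)$. Weak lower semicontinuity of the norm turns (3.15) into (3.12). $\square$

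**Remark 6.** The bound $\kappa(M_\omega^{-1}A)\leqslant G(\omega)$ and the parameter $\omega^*$ are those of Axelsson and Barker [3], who write $\frac12+\delta$ for our $\nu$; see [6, Remark 5]. Bounds of this kind go back to Habetler and Wachspress [10] and Young [14], and the splitting $\hat A=R+R^t$ is that of the alternating triangular method [13]. The slowing of SSOR by rough coefficients is also an old observation [10,15], and Axelsson [2] introduced a variant with varying parameters. More precise information is available in special cases, such as red-black orderings [1] and constant coefficients with periodic boundary conditions [5]. Recent work on tuning $\omega$ for PCG still optimizes an upper bound [11].

The contribution of Theorems 3 and 4 is the matching lower bound for each matrix and each $\omega$, together with the factor $\theta(s)$ that is needed when $\tau\notin[\varepsilon,\beta]$. We know of no earlier result of this kind. Since $\nu\geqslant\frac14$ and $\kappa(P^{-1}A)=2\beta\mu$, Theorem 3 gives, for every symmetric positive definite M-matrix,

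$$\kappa(M_\omega^{-1}A)\geqslant\tfrac14\Big(1+\sqrt{\tfrac12\kappa(P^{-1}A)}\Big).$$

So, up to a constant, no ordering, partition or parameter lets SSOR gain more than a square root over the corresponding Jacobi preconditioner.

The logarithmic bound for triangular truncation and the extremal role of Hilbert's matrix, both used in Theorem 4, are classical. Oswald [12] applied triangular truncation to SOR, and a related logarithm for Cholesky factors appears in [8].

**Remark 7.** Shifted preconditioners for problems with a variable zero-order term were used by Concus and Golub [7]. For preconditioning by the principal part, see also [4,9], where superlinear convergence is studied. Theorem 2 adds the exact worst-case constants.

Its extremal matrices $\pm aJ$ satisfy the hypothesis of [6, Theorem 3], but they are not diagonal. The same argument with $\phi=\pm aI$ shows that, for $A=\Gamma$, every fixed $M$ has $\kappa(M^{-1}B)\geqslant c_1(1-\mathrm O(h^2))$ for some diagonal $\phi$. Thus the growth $(\ell_1-a)^{-1/2}$ is optimal for diagonal $\phi$ as well.

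**Remark 8.** The matrix $A-\sigma I$ has the same band as $A$, and $\sigma$ is explicit. So (3.3) is obtained at the same cost per step as (1.4). A PCG step with $S_\omega$ or $C_\omega$ takes $\mathrm O(n)$ multiplications if $\phi$ has $\mathrm O(n)$ nonzero entries. By (3.11) and the standard PCG error bound, $\mathrm O(n^{5/4}\chi^{1/4})$ multiplications then suffice, at $\omega=\omega^*$, to reduce the energy norm of the error by a fixed factor.

Our lower bounds concern condition numbers, not the number of PCG steps. We give no new estimate specific to the incomplete block Cholesky preconditioner of [6].

## 4. Examples

**Example 9.** Let $p=q=1$. Then $\ell_1/h^2\to2\pi^2$ and $\ell_2/h^2\to5\pi^2$ as $h\to0$. Table 1 lists the limits of the three bounds. The value $\alpha=1$ corresponds to the numerical example of [6].

Table 1. Limits of the upper bounds as $h\to0$

| $\alpha$ | (1.4), $M=A$ | (3.2), $M=A$ | (3.3), $M=A-\sigma I$ |
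|---|---|---|---|
| 1 | 1.107 | 1.075 | 1.074 |
| 19 | 52.41 | 36.98 | 10.86 |
| 19.7 | 1006 | 704.4 | 48.40 |

**Example 10.** Assume (1.3). Table 2 gives the exact orders that follow from (3.11). In cases (a)–(e) the edge coefficients are the values of $p$ and $q$ at the edge midpoints, and the constants may depend on these functions. In case (e) we use the Weierstrass function

$$w(y)=c+\sum_{l\geqslant1}2^{-\zeta l}\sin(2^l\pi y),\qquad0<\zeta<1,\quad c>\frac1{2^\zeta-1},$$

which is positive and Hölder continuous with exponent $\zeta$.

Table 2. Exact order of $\inf_\omega\kappa(M_\omega^{-1}B)$

| | Coefficients | $S_\omega$ | $C_\omega$ |
|---|---|---|---|
| (a) | $p$, $q$ Lipschitz continuous | $h^{-1}$ | $h^{-1}$ |
| (b) | $p=q=1$ for $y<\frac12$, and $2$ otherwise | $h^{-3/2}$ | $h^{-3/2}$ |
| (c) | $p=q=1$ for $x<\frac12$, and $2$ otherwise | $h^{-3/2}$ | $h^{-1}$ |
| (d) | $p=q=1$ for $y<x$, and $2$ otherwise | $h^{-1}$ | $h^{-3/2}$ |
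| (e) | $p=1$, $q=w(y)$, along $h=2^{-k}$ | $h^{\zeta-2}$ | $h^{\zeta-2}$ |
| (f) | $p=1$, $q_{i,j+1/2}=2+(-1)^j$ | $h^{-2}$ | $h^{-2}$ |

To verify the table we compute $\chi$. We use the inequality $\|v\|\lesssim h^{-1}|v|_1$ and the test vector $v^{(1,1)}$, for which $|v^{(1,1)}|_1\asymp1$ and $\|v^{(1,1)}\|\asymp h^{-1}$.

In (a), $d_{ij}=\mathrm O(h)$, so $\chi\asymp1$. In (f), $|d_{ij}|=2$, so $\chi\asymp h^{-2}$.

All $d_{ij}$ vanish for $C_\omega$ in (c) and for $S_\omega$ in (d), so $\chi=1$ there. In the other cases of (b)–(d), $d_{ij}=1$ on one central grid line or on the diagonal $i=j$, and $d_{ij}=0$ elsewhere. Write each $v_{ij}$ on that set as a sum of differences along a transversal grid line. The Cauchy–Schwarz inequality gives $\sum d_{ij}^2v_{ij}^2\leqslant h^{-1}|v|_1^2$, and $v^{(1,1)}$ attains this order. So $\chi\asymp h^{-1}$.

In (e), $d_{ij}=\mathrm O(h^\zeta)$ gives $\chi\lesssim h^{2\zeta-2}$; this holds for all coefficients with Hölder exponent $\zeta$. For $h=2^{-k}$ with $k\geqslant3$,

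$$d_{ij}=d_j=2h^\zeta(-1)^j+2\sum_{l=1}^{k-1}2^{-\zeta l}\sin(2^{l-1}\pi h)\cos(2^l\pi jh).$$

Discrete Fourier orthogonality gives $\sum_jd_j(-1)^j\sin^2(\pi jh)=h^{\zeta-1}$. By the Cauchy–Schwarz inequality,

$$\sum_{i,j}d_{ij}^2\big(v^{(1,1)}_{ij}\big)^2=\sum_i\sin^2(\pi ih)\sum_jd_j^2\sin^2(\pi jh)\geqslant h^{2\zeta-2}.$$

So $\chi\asymp h^{2\zeta-2}$.

**Remark 11.** For the Laplacian, [6, Remark 8] ranks block SSOR ahead of point SSOR by condition number. Cases (c) and (d) show that, for variable coefficients, either can be better by a factor of order $h^{-1/2}$.

The choice of $\omega$ also changes. In case (b), apply (3.13) and (3.14) to a smooth function with compact support away from the interface. This gives $\varepsilon\asymp h$, and therefore

$$\kappa(M_\omega^{-1}B)\asymp\frac{(2-\omega)^2h^{-2}+h^{-1}}{2-\omega+h}.$$

The optimal order $h^{-3/2}$ is reached exactly when $2-\omega\asymp h^{1/2}$. The customary choice $2-\omega\asymp h$ gives the order $h^{-2}$, the same as without preconditioning.
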